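# Covariance Eigenvectors Determine Linear Dynamics: Four Eigenbases Suffice and Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems can be clustered before any model is trained by comparing the leading eigenvectors of their state covariance matrices. We ask whether systems whose eigenvectors agree must have the same dynamics. For almost every system with $n\ge3$ states and an isotropic initial state, we prove that the $r$ leading eigenvectors at the first $T\ge 10n/r$ time steps determine the state-transition matrix up to sign and the first covariance increment up to scale. No eigenvalues are used, the noise covariance is unknown, and both ambiguities are unavoidable. For $n\ge12$, the condition $T\ge4n/r$ suffices. Conversely, identification fails for almost every system if $T\le\max\{3,3n/(2r)\}$. The required horizon is therefore of order $n/r$, and exactly four complete eigenbases are needed when $n\ge12$. As a consequence, one exchange of eigenvectors recovers all clusters from a number of trajectories that has the optimal dependence on the distance between the dynamics and on the number of systems.

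## I. Introduction

A group of dynamical systems can learn faster by pooling data, provided that the systems follow the same model. Personalized federated system identification therefore has to decide which systems belong together. Methods that make this decision during training depend on good initial models [2].

Ali, Maity, and Arafa [1] make the decision once, before training. Each system uploads the leading eigenvectors of its state covariance at one time step, and systems with aligned eigenvectors are grouped. Their analysis shows that a perfect similarity score implies equal eigenvectors, and that eigenspaces which are assumed to be separated remain separated after sampling. It leaves open the premise of the method: *do equal eigenvectors imply equal dynamics?*

The answer is not evident. Covariances at individual times discard the pairing between consecutive states, on which least squares relies. Eigenvectors also discard every variance. Nevertheless, we show that the way the principal directions turn during the first few steps determines the dynamics, and we determine how many steps are needed.

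**Related Work.** Guarantees for clustering and learning mixtures of linear systems [2]–[4] use trajectories or correlations across time. Principal subspaces are used to cluster federated clients in [5]. Identification from unpaired snapshots is studied in [6], [7], from steady states under interventions in [8], and from spatial second-order statistics in [9]. These works observe full moments or distributions. Network inference from spectral templates [10] uses only eigenvectors, but it treats operators that share the eigenvectors of the covariance, and it relies on structure such as sparsity. The counting principle of [11] presupposes that the parameters can be distinguished, and would call for order $n^2$ generic experiments. We know of no earlier result that identifies unstructured linear dynamics from covariance eigenvectors alone.

Our proof borrows one idea from Connelly's work on global rigidity [12], also used for tensors in [13]: two generic parameters with the same data have the same tangent space in the data space. The new ingredient is that this tangent space yields *linear* equations for the Cayley transforms of the unobserved covariances.

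The contributions are as follows.

- **Identifiability from eigenvectors:** The $r$ leading eigenvectors at times $1,\dots,T$ distinguish almost every system from all inequivalent systems for which these eigenvectors are defined. This holds for $T\ge10n/r$ when $n\ge3$, and for $T\ge4n/r$ when $n\ge12$ (Theorem 2).
- **A lower bound of the same order:** If $T\le\max\{3,3n/(2r)\}$, almost every system shares these eigenvectors with a continuum of inequivalent systems (Theorem 1). The same failure occurs for a single sampling time, as used in [1].
- **Clustering guarantees in terms of the dynamics:** On compact families of generic systems, $O(\Delta^{-2}\log M)$ trajectories per system recover the clusters of $M$ systems whose dynamics are $\Delta$ apart (Corollary 1). Eigenspace separation is proved rather than assumed.

**Notation and Organization.** We write $[n]=\{1,\dots,n\}$ and $[G,H]=GH-HG$, and $\circ$ is the entrywise product. Complex matrices are transposed without conjugation, and $v^\perp=\{y:v^\top y=0\}$. A property is *generic* if it holds outside a proper algebraic subset, whose real points have measure zero. The prefix $\delta$ denotes a first-order variation. Section II gives the model, Section III the clustering procedure, and Section IV the analysis. Section V concludes.

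## II. System Model

Each of $M$ systems follows
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^{n_u},$$
with its own parameters. The vectors $x_0,u_t,w_t$ are independent centered Gaussians with covariances $\sigma_x^2I$, $\sigma_u^2I$, and $W\succ0$. All parameters are unknown. The model of [1] is the case $W=\sigma_w^2I$; see Remark 2.

Let $\Sigma_t=\mathbb E[x_tx_t^\top]$, and let
$$D=\Sigma_1-\Sigma_0=\sigma_x^2(AA^\top-I)+\sigma_u^2BB^\top+W.$$
The covariance recursion gives
$$\Sigma_t=\sigma_x^2I+S_t,\qquad S_t=\sum_{s=0}^{t-1}D_s,\qquad D_s=A^sD(A^s)^\top. \tag{1}$$
The eigenvectors of $\Sigma_t$ are those of $S_t$, so we describe a system by the pair $(A,D)$.

Two systems are *equivalent* if $A'=\pm A$ and $D'=cD$ for some $c>0$. By (1), equivalent systems have the same ordered eigenvectors at all times. The space of equivalence classes has dimension
$$d=n^2+\tfrac12n(n+1)-1,$$
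and we give it the distance
$$\operatorname{dist}=\min_\pm\|A\pm A'\|_F+\Big\|\frac{D}{\|D\|_F}-\frac{D'}{\|D'\|_F}\Big\|_F .$$

Fix $r\in[n]$ and a horizon $T$. A system is *regular* if the $r$ largest eigenvalues of $S_t$ are simple for every $t\in[T]$. With $v_{t,q}$ the corresponding unit eigenvectors, its *signature* is
$$\Phi=(v_{t,q}v_{t,q}^\top)_{t\in[T],\,q\in[r]}.$$

The systems form $K$ clusters. Systems in one cluster are equivalent, and systems in different clusters are at distance at least $\Delta$. Each system records $N$ independent rollouts.

## III. Multi-Horizon Eigenvector Clustering

The procedure applies the local step of [1] at each of the first $T$ times.

**Algorithm 1.**

1. Each system computes its sample covariance of $x_t$ for every $t\in[T]$ and uploads the $r$ leading eigenvectors.
2. The server forms the sample signatures $\widehat\Phi^{(i)}$ and their pairwise Euclidean distances.
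3. The server runs single linkage until $K$ clusters remain.

For $T$ of order $n/r$, each system sends $O(n^2)$ numbers in one round. The procedure can succeed uniformly only if the signature determines the equivalence class. We study this question next.

## IV. Theoretical Analysis

### A. Too Few Horizons

**Theorem 1 (Lower Bound).** *If $Tr(2n-r-1)/2<d$, then almost every system shares its signature with a continuum of pairwise inequivalent regular systems. In particular, this happens if $T\le\max\{3,3n/(2r)\}$. The same holds for any other choice of $T$ sampling times.*

*Proof.* Almost every system is regular, since the discriminant of $S_t$ is a nonzero polynomial. On regular systems, $\Phi$ is real analytic and takes values in a manifold of dimension $Tr(2n-r-1)/2$. Its rank is locally constant outside a null set. The domain has dimension $d+1$, so the level sets there are manifolds of dimension at least two, whereas equivalence classes are curves. Every nearby pair $(A,D)$ is realized by adjusting $W$. Finally, if $T\le3$ or $T\le3n/(2r)$, the target has dimension at most $3n(n-1)/2<d$. ∎

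### B. Interpretation of the Tangent Space

From now on,
$$T\ge\tau n/r,\qquad\text{where either }\ \tau=10,\ n\ge3,\quad\text{or}\quad\tau=4,\ n\ge12. \tag{2}$$

We work over $\mathbb C$. Let $\mathcal Z_r$ consist of all $\omega=(A,D,\mu)$ such that $D$ is symmetric and, for each $t\in[T]$, the numbers $\mu_{t,1},\dots,\mu_{t,r}$ are distinct simple eigenvalues of $S_t$. We call these eigenvalues *observed*. The variety $\mathcal Z_r$ is locally a graph over $(A,D)$, so it is smooth of dimension $d+1$.

An eigenvector of a simple eigenvalue can be normalized by $v^\top v=1$, and $vv^\top$ is then the spectral projector. Thus $\Phi$ is a morphism on $\mathcal Z_r$. It is invariant under the *scaling* $(D,\mu)\mapsto(cD,c\mu)$.

Near diagonal systems we use the coordinates
$$A=V\operatorname{diag}(\lambda)V^{-1},\qquad S_t=V(E\circ G_t)V^\top,\qquad G_t[i,k]=g_{ik}(t):=(\lambda_i\lambda_k)^t-1. \tag{3}$$
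Here $E$ is symmetric, the $\lambda_i$ are distinct and nonzero, and $\lambda_i\lambda_k\ne1$. Write $e_i=E[i,i]$ and $\ell_i=e_ig_{ii}$. If $V=I$ and $E$ is diagonal, the eigenvalues of $S_t$ are the $\ell_i(t)$.

**Lemma 1 (Irreducibility).** *The variety $\mathcal Z_r$ is irreducible.*

*Proof.* It suffices to prove connectedness. Since $\mathcal Z_n$ has dense image in $\mathcal Z_r$, we may take $r=n$. Then $\mathcal Z_n$ covers the connected set of pairs for which every $S_t$ has simple spectrum. The diagonal systems in that set form a connected family, on which the labels $\ell_i(t)$ are single valued.

Fix $t_0$ and $i\ne j$. For generic $\lambda$, the ratios $g_{ii}(t)/g_{jj}(t)$, $t\in[T]$, are distinct. We can therefore choose $e$ so that $\ell_i(t_0)=\ell_j(t_0)$ is the only coincidence of eigenvalues. Vary $e_i$ and $E[i,j]$ near this point. All other eigenvalues stay simple, and the two colliding ones have discriminant
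$$(\ell_i(t_0)-\ell_j(t_0))^2+4E[i,j]^2g_{ij}(t_0)^2 .$$
This is a product of two distinct linear factors. A small loop around one factor exchanges the labels $i,j$ at time $t_0$ and fixes all others. These transpositions generate every relabeling, so the cover is connected. ∎

Lemma 1 lets us verify a generic rank condition while observing *any* $r$ eigenvectors at each time. The conclusion then also holds generically for the leading ones.

For an observed eigenpair $(\mu,v)$ of $S_t$, put $\Pi=I-vv^\top$. First-order perturbation gives
$$\delta v=(\mu-S_t)^{-1}\,\Pi\,\delta S_t\,v, \tag{4}$$
with the inverse taken on $v^\perp$.

A *multiplier* at $\omega$ is a family $L$ of linear maps $L_{t,v}:v^\perp\to v^\perp$ with the following property. For every symmetric $X$, some variation $(\delta A,\delta D)$ satisfies
$$\Pi\,\delta S_t\,v=L_{t,v}\,\Pi Xv\qquad\text{for all observed }(t,v). \tag{5}$$
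The change of state coordinates $\delta A=[X,A]$, $\delta D=XD+DX$ gives $\delta S_t=XS_t+S_tX$. Hence $L^*_{t,v}=\mu+S_t$ is always a multiplier. We call $\omega$ *rigid* if

- **(R1)** the kernel of $d\Phi_\omega$ consists of the scaling variations, and
- **(R2)** $L^*\neq0$, and every multiplier is a scalar multiple of $L^*$.

Condition (R1) is a maximal rank condition. Where it holds, the multipliers form the kernel of a morphism of vector bundles. The rigid points therefore form a Zariski-open set, invariant under scaling.

**Lemma 2 (Cayley Transforms).** *Suppose that $\mathcal Z_r$ has a rigid point, and let $\mathcal B\subset\mathcal Z_r$ be a proper Zariski-closed set invariant under scaling. There is a nonempty Zariski-open set $\mathcal G\subset\mathcal Z_r\setminus\mathcal B$ that is a union of fibers of $\Phi$, and on which $\Phi$ is a submersion onto a manifold. If $\omega,\omega'\in\mathcal G$ have the same signature, there is a single $\gamma\in\mathbb C$ such that, for all observed $(t,v)$,*
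$$(\mu'-S_t')^{-1}(\mu'+S'_t)=\gamma\,(\mu-S_t)^{-1}(\mu+S_t)\quad\text{on }v^\perp. \tag{6}$$

*Proof.* Add the nonrigid points to $\mathcal B$. By Lemma 1, $\mathcal B$ has dimension at most $d$. By scaling invariance, $\Phi(\mathcal B)$ has dimension at most $d-1$. The closure $\mathcal Y$ of $\Phi(\mathcal Z_r)$ has dimension $d$ by (R1). Let $\mathcal G$ be the preimage of the smooth points of $\mathcal Y$ outside $\overline{\Phi(\mathcal B)}$. At each point of $\mathcal G$, the image of $d\Phi$ is the whole tangent space of $\mathcal Y$.

By (4), the coordinate change $X$ at $\omega'$ produces
$$\delta v=(\mu'-S_t')^{-1}(\mu'+S_t')\Pi Xv .$$
The tangent spaces agree, so some variation at $\omega$ produces the same vectors $\delta v$. Thus $(\mu-S_t)(\mu'-S_t')^{-1}(\mu'+S'_t)$ is a multiplier at $\omega$, and (R2) gives (6). ∎

### C. Weakly Coupled Systems

We look for a rigid point on the curve
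$$V=I+\tfrac\varepsilon2b,\qquad E=\operatorname{diag}(e)+\varepsilon a, \tag{7}$$
where $a,b$ are symmetric with zero diagonal and $(\lambda,e,a,b)$ is generic. At time $t$ we observe the eigenvectors with indices $(t-1)r+1,\dots,tr$ modulo $n$. By (2), each index $k$ is observed at least $\tau$ times. Let $\mathcal T_k$ be a set of $\tau$ such times.

The eigenvector matrix of $S_t$ is $U_t=I+\varepsilon Y(t)+O(\varepsilon^2)$, with $Y$ skew-symmetric. Put
$$R_t=U_t^\top V=I+\varepsilon h(t)+O(\varepsilon^2),\qquad h=b/2-Y .$$
Since $R_t(E\circ G_t)R_t^\top$ is diagonal, $h_{ki}\ell_i+h_{ik}\ell_k+a_{ik}g_{ik}=0$ for $i\ne k$. Together with $h_{ki}+h_{ik}=b_{ik}$, this gives
$$h_{ki}=\frac{b_{ik}\ell_k+a_{ik}g_{ik}}{\ell_k-\ell_i}. \tag{8}$$

For small $\varepsilon$, every variation of $(A,D)$ is described uniquely by $\delta\lambda$, $\delta E$, and $\delta V=HV$, where $H$ has zero diagonal. Its *$\{i,k\}$ part* is $(H_{ik},H_{ki},\delta E_{ik})$. Its *diagonal part* is $s=(\xi,\eta)$, where $\delta\lambda_i=\xi_i\lambda_i$ and $\delta e_i=\eta_ie_i$. With $\widetilde H=U_t^\top HU_t$ and $\Lambda_t=U_t^\top S_tU_t$,
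$$U_t^\top\delta S_tU_t=\widetilde H\Lambda_t+\Lambda_t\widetilde H^\top+R_t(\delta E\circ G_t+E\circ\delta G_t)R_t^\top. \tag{9}$$

Expanding (9), the contributions to the off-diagonal entry $(i,k)$ are as follows.

- The $\{i,k\}$ part contributes $H_{ki}\ell_i+H_{ik}\ell_k+\delta E_{ik}g_{ik}+O(\varepsilon)$.
- For $j\ne i,k$, the $\{i,j\}$ part contributes
$$\varepsilon\big(Y_{jk}(H_{ji}\ell_i+H_{ij}\ell_k)+\delta E_{ij}\,g_{ij}h_{kj}\big)+O(\varepsilon^2), \tag{10}$$
and the $\{j,k\}$ part contributes symmetrically. A pair disjoint from $\{i,k\}$ contributes $O(\varepsilon^2)$.
- The diagonal part contributes $\varepsilon\rho_{ik}(s)+O(\varepsilon^2)$, where $\rho_{ik}=h_{ki}\delta\ell_i+h_{ik}\delta\ell_k+a_{ik}\delta g_{ik}$. By (8),
$$\rho_{ik}=b_{ik}\,\frac{\ell_k\delta\ell_i-\ell_i\delta\ell_k}{\ell_k-\ell_i}+a_{ik}\Big(\delta g_{ik}-g_{ik}\frac{\delta\ell_k-\delta\ell_i}{\ell_k-\ell_i}\Big). \tag{11}$$

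For a function $f$ of $t$, write $f\equiv_{ik}0$ if its restriction to $\mathcal T_k$ lies in the span of $g_{ii},g_{kk},g_{ik}$. Modulo this span, $\rho_{ik}$ depends only on $\xi_i$, $\xi_k$, and $\eta_i-\eta_k$. We call $s$ *trivial* if $\xi=0$ and $\eta$ is constant.

We use two forms of Descartes' rule [14, Part V]. A nonzero real polynomial with $m$ terms has at most $m-1$ positive zeros, counted with multiplicity. A nonzero real combination of $m$ exponentials with distinct positive bases has at most $m-1$ real zeros. Counting the zero at $t=0$, it follows that $m$ functions $u^t-1$ with distinct positive bases $u\ne1$ are linearly independent on any $m$ positive times.

The next lemma is a form of Rado's transversal theorem [15].

**Lemma 3 (Generic Selection).** *For each $\iota$ in a finite set, consider homogeneous linear equations on a finite-dimensional space, with coefficients depending linearly on a separate parameter vector $p_\iota$. Let $\mathcal N(\mathcal F)$ be the space of vectors that satisfy the equations of every $\iota\notin\mathcal F$ for all values of $p_\iota$. Suppose that*
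$$\dim\mathcal N(\mathcal F)\le\dim\mathcal N(\emptyset)+|\mathcal F|\qquad\text{for every }\mathcal F .$$
*Then, for generic parameters, the common solution space is $\mathcal N(\emptyset)$.*

*Proof.* Work modulo $\mathcal N(\emptyset)$. Assign to each nonzero vector the set $\mathcal F$ of indices whose equations it fails for some parameter value. The lines with a given $\mathcal F$ form a set of dimension at most $|\mathcal F|-1$. Each such line solves the system only on a parameter set of codimension at least $|\mathcal F|$. Hence the parameters admitting a nonzero solution have positive codimension. ∎

**Lemma 4 (Leading-Order Equations).** *For generic $(\lambda,e,a,b)$, the following hold.*

*(i) Let $i\ne j$. If $\rho_{pk}(s)\equiv_{pk}0$ for all $k\notin\{i,j\}$ and $p\ne k$, then $s$ is trivial.*

*(ii) Let numbers $\alpha_{ij}$ and $\beta_{ij}=\beta_{ji}$, and diagonal parts $s^{ij}$, be given for $i\ne j$. Put*
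$$\varphi_{ijk}=(\alpha_{ij}-\alpha_{ik})\ell_i+(\alpha_{ji}-\alpha_{ki})\ell_k+\beta_{ij}g_{ij}-\beta_{ik}g_{ik}.$$
*Suppose that each of the following relations holds whenever the indices appearing in it are distinct:*
$$\rho_{pk}(s^{ij})\equiv_{pk}0,\qquad h_{kj}\varphi_{ijk}+\rho_{ik}(s^{ij})\equiv_{ik}0. \tag{12}$$
*Then all $\beta_{ij}$ vanish and all $\alpha_{ij}$ are equal.*

*Proof.* We verify finitely many rank conditions on matrices with rational entries. Each may be checked at its own choice of parameters, or in a limit after rescaling rows and columns. Write $x=\lambda_i^t$, $y=\lambda_j^t$, $z=\lambda_k^t$.

For (ii), it suffices to show that the four coefficients of every $\varphi_{ijk}$ vanish. The off-diagonal array $\alpha$ is then constant along rows and along columns, and hence constant because $n\ge3$.

**The case $\tau=10$.** Both claims follow if ten functions are independent on $\mathcal T_k=\{t_1<\dots<t_{10}\}$. These are $g_{ii},g_{kk},g_{ik}$; the coefficients of $\xi_i,\xi_k,\eta_i$ in $\rho_{ik}$; and the products of $h_{kj}$ with $g_{ii},g_{kk},g_{ik},g_{ij}$.

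Take $b=0$ and $a_{ik}=a_{jk}=e_k=1$. Divide the coefficient of $\eta_i$ by $e_i$, and let $e_i,e_j\to0$. The first six functions become
$$g_{ii},\quad g_{kk},\quad g_{ik},\quad txz,\quad txz-2tz^2g_{ik}/g_{kk},\quad g_{ik}g_{ii}/g_{kk}, \tag{13}$$
and $h_{kj}=(yz-1)/g_{kk}$.

The determinant is a polynomial in $\lambda_j$. In row $t$, one column has degree $2t$, three have degree $t$, and six have degree zero. Its top coefficient is therefore a nonzero multiple of the product of two minors. One is the minor of $g_{ii},g_{kk},g_{ik}$ on $t_7,t_8,t_9$, which is nonzero. The other is the minor of (13) on $t_1,\dots,t_6$.

In the latter, the columns have degrees $2t,0,t,t,t,3t$ in $\lambda_i$. Its top coefficient is a nonzero multiple of the determinant of $1,\ t,\ t/(\lambda_k^{2t}-1)$ on $t_2,t_3,t_4$. This is nonzero for large $\lambda_k$, since the entry at $t_2$ dominates the last column.

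**The case $\tau=4$.** The relation $f\equiv_{ik}0$ is now a single linear equation $\nu_{ik}(f)=0$. By the *full equations* of a pair we mean the two equations obtained by applying $\nu_{ik}$ to the coefficients of $b_{ik}$ and of $a_{ik}$ in (11).

*Step 1: one pair.* We show that all $2\times2$ minors of the full equations, in the unknowns $\xi_i,\xi_k,\eta_i-\eta_k$, are generically nonzero.

Put $e_k=1$ and $e_i=\kappa$. Divide the first equation by $\kappa$, and use $\kappa(\eta_i-\eta_k)$ as the third unknown. After reduction modulo $g_{ii},g_{kk},g_{ik}$, the coefficient matrix converges as $\kappa\to0$ to $\nu_{ik}$ applied entrywise to
$$\begin{pmatrix}2tx^2&-2tz^2g_{ii}/g_{kk}&(x^2-z^2)^2/g_{kk}\\ txz&txz-2tz^2g_{ik}/g_{kk}&(x^2-z^2)(xz-z^2)/g_{kk}\end{pmatrix}. \tag{14}$$
We may take $\nu_{ik}(f)=\det[f,\ x^2-z^2,\ xz-z^2,\ z^2-1]$, with rows indexed by $t_1<\dots<t_4$.

Fix distinct positive $\lambda_i,\lambda_k$, multiply both by $\sqrt\varsigma$, and let $\varsigma\to0$. In the determinant, divide row $t$ by $\varsigma^t$ and multiply the last column by $\varsigma^{t_4}$. Up to sign, the functional then tends to
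$$\nu_0(f)=\det[f,\ x^2-z^2,\ xz-z^2]\quad\text{on }t_1,t_2,t_3,$$
where $x,z$ now refer to the unscaled values. The coefficient of $f(t_1)$ in $\nu_0$ is nonzero, because $x+z$ and $z$ are independent on $t_2,t_3$.

Put $c_1=\nu_0(tx^2)$, $c_2=\nu_0(txz)$, and $c_3=\nu_0(tz^2)$. The first two columns of (14) tend to $(2c_1,c_2)^\top$ and $(-2c_3,c_2-2c_3)^\top$. After a further division by $\varsigma^{t_1}$, the third tends to a nonzero multiple of $(x+z,z)^\top$ evaluated at $t_1$.

The polynomial $u\mapsto\nu_0(u^t-z^2)$ is nonzero, has at most four terms, and vanishes at $\lambda_i^2,\lambda_i\lambda_k,\lambda_k^2$. These are therefore its only positive zeros, and they are simple. Its derivatives there alternate in sign, so $c_1c_2<0$ and $c_2c_3<0$. The ratios of the lower to the upper entry in the three limiting columns consequently lie in $(-\infty,0)$, $(1,\infty)$, and $(0,1)$. All three minors are nonzero.

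In particular, under the full equations, either of $\xi_i,\xi_k$ determines the other and determines $\eta_i-\eta_k$.

*Step 2: triangles.* The full equations of three pairs forming a triangle force $s$ to be trivial on it, whichever endpoint supplies the times for each pair. To see this, take generic $\lambda$ and $(e_1,e_2,e_3)=(\kappa^2,\kappa,1)$. By Step 1, uniformly for small $\kappa$,
$$|\xi_1|\asymp|\xi_2|\asymp|\xi_3|\asymp\kappa|\eta_1-\eta_2|\asymp\kappa|\eta_2-\eta_3|\asymp\kappa^2|\eta_1-\eta_3| .$$
For small $\kappa$, the triangle inequality forces all these quantities to vanish.

*Step 3: proof of (i).* Take $m\ge6$ indices and one equation $\nu_{pk}(\rho_{pk})=0$ for each pair of them, in either orientation. We claim that generically $s$ is trivial on these indices.

Apply Lemma 3 with parameters $(a_{pk},b_{pk})$. Consider the graph of pairs outside $\mathcal F$, and let its largest component have $c$ vertices. By Steps 1 and 2, this component contributes one dimension to $\mathcal N(\mathcal F)$ if it contains a triangle, and at most two otherwise. The other vertices contribute at most $2(m-c)$.

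If $c\ge3$, then $\mathcal F$ contains at least $3(m-c)$ pairs leaving the component, and also a pair inside it if it has no triangle. If $c\le2$, then $|\mathcal F|\ge m(m-2)/2\ge2m$. In each case $\dim\mathcal N(\mathcal F)\le1+|\mathcal F|$, which proves the claim. Applying it to $[n]\setminus\{i\}$ and to $[n]\setminus\{j\}$ gives (i).

*Step 4: two pairs with a common index.* Suppose that
$$\nu_{ik}(h_{kj}\varphi_{ijk})=\nu_{ij}(h_{jk}\varphi_{ikj})=0$$
for all $(a_{jk},b_{jk})$. We claim that $\alpha=\alpha_{ij}-\alpha_{ik}$, $\alpha'=\alpha_{ji}-\alpha_{ki}$, $\beta_{ij}$, and $\beta_{ik}$ all vanish.

By (8), these four unknowns satisfy four equations. Put $e_i=e_k=1$, remove the factor $e_j$ from the third equation, and let $e_j\to0$. With $\bar\varphi=\alpha g_{ii}+\beta_{ij}g_{ij}-\beta_{ik}g_{ik}$, the equations become
$$\beta_{ij}\nu_{ik}(g_{ij})=0,\qquad\nu_{ik}(g_{jk}\bar\varphi/g_{kk})+\alpha'\nu_{ik}(g_{jk})=0,$$
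$$\nu_{ij}(g_{jj}\bar\varphi/g_{kk})=0,\qquad\nu_{ij}(g_{jk}\bar\varphi/g_{kk})=0.$$
By Descartes' rule, $\nu_{ik}(g_{ij})$ and $\nu_{ik}(g_{jk})$ are generically nonzero. The first equation gives $\beta_{ij}=0$.

The last two equations then form a system in $(\alpha,\beta_{ik})$. At $\lambda_k=0$ its matrix is diagonal, with entries $-\nu_{ij}(g_{ii}g_{jj})=-\nu_{ij}(x^2y^2-1)$ and $\nu_{ij}(1)$. Both are nonzero by Descartes' rule. Thus $\alpha=\beta_{ik}=0$ for generic $\lambda$, and the second equation gives $\alpha'=0$.

*Step 5: proof of (ii).* By Step 3 and the first relation in (12), we may subtract a trivial part from each $s^{ij}$ so that it vanishes outside $\{i,j\}$.

Fix $i$. Each of the $m=n-1\ge11$ other indices $j$ now carries five unknowns: $\alpha_{ij}$, $\alpha_{ji}$, $\beta_{ij}$, and the two coordinates of $s^{ij}$ at $i$. Fix generic $(a_{ik},b_{ik})$ for all $k\ne i$. By Step 1, the functionals $\nu_{ik}\circ\rho_{ik}$ on the two coordinates at $i$ are pairwise independent.

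Each pair $\{j,k\}$ supplies two instances of the second relation in (12), one for each order. Multiply their $\rho$ terms by a new parameter $c_{jk}$, so that they depend linearly on $(a_{jk},b_{jk},c_{jk})$. This does not change the generic rank, since we can divide by $c_{jk}$. We apply Lemma 3, again considering the graph of pairs outside $\mathcal F$.

On a component with at least two vertices, Step 4 gives $\beta_{ij}=0$ and makes $(\alpha_{ij},\alpha_{ji})$ constant. The two coordinates of $s^{ij}$ vanish if $j$ has degree at least two, and lie on a line if $j$ is a leaf. Such a component contributes two dimensions plus its number of leaves. An isolated vertex contributes five. Let the largest component have $c$ vertices and $l$ leaves.

- If $c\ge5$, then $\dim\mathcal N(\mathcal F)\le2+l+5(m-c)$, while $|\mathcal F|\ge c(m-c)+l(c-2)/2$.
- If $c\le4$ and there are $m_0$ isolated vertices, then $\dim\mathcal N(\mathcal F)\le5m_0+2(m-m_0)$, while $|\mathcal F|\ge m_0(m-1)/2+(m-m_0)(m-4)/2$.

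In both cases $\dim\mathcal N(\mathcal F)\le2+|\mathcal F|$. The space $\mathcal N(\emptyset)$ has dimension two, and all coefficients of the $\varphi_{ijk}$ vanish on it. This proves (ii). ∎

**Lemma 5 (Existence of a Rigid Point).** *The point (7) is rigid for all sufficiently small $\varepsilon\ne0$.*

*Proof.* Remove the scaling variation by imposing $\eta_1=0$, and write the diagonal part of a variation as $s/\varepsilon$. Let $\Psi_\varepsilon$ send a variation, in these coordinates, to the off-diagonal entries of the observed columns of (9). It converges to a map $\Psi_0$ with entries
$$H_{kp}\ell_p+H_{pk}\ell_k+\delta E_{pk}g_{pk}+\rho_{pk}(s).$$
The functions $\ell_p,\ell_k,g_{pk}$ are independent on $\mathcal T_k$. Hence Lemma 4(i) gives the following.

$(*)$ On variations with no $\{i,j\}$ part, $\Psi_0$ is injective even if only the columns $k\notin\{i,j\}$ are retained.

The $\{i,j\}$ part does not affect those columns of $\Psi_0$, and it is determined by column $i$. Thus $\Psi_0$ is injective, and (R1) holds for small $\varepsilon$.

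Suppose that (R2) fails along a sequence $\varepsilon\to0$. Express multipliers in the bases $U_t$, and choose multipliers $L^\varepsilon$ of unit norm that are Hermitian-orthogonal to $L^*$. We pass to subsequences so that all bounded quantities below converge. In particular, $L^\varepsilon\to L^0$.

Fix $i\ne j$, and let $X$ have ones in positions $(i,j),(j,i)$ and zeros elsewhere. With $\widetilde X=U_t^\top XU_t$, equation (5) provides a variation $\theta^\varepsilon$ such that
$$(\Psi_\varepsilon\theta^\varepsilon)_{pk}(t)=\sum_{p'\ne k}L^\varepsilon_{t,k}[p,p']\,\widetilde X_{p'k}. \tag{15}$$
These variations are bounded, since $\Psi_0$ is injective. For distinct $p,k\notin\{i,j\}$,
$$\widetilde X_{ik}=\varepsilon Y_{jk}+O(\varepsilon^2),\qquad\widetilde X_{jk}=\varepsilon Y_{ik}+O(\varepsilon^2),\qquad\widetilde X_{pk}=O(\varepsilon^2).$$
In the columns $k\notin\{i,j\}$, both the right side of (15) and the contribution of the $\{i,j\}$ part are $O(\varepsilon)$. By $(*)$, every other part of $\theta^\varepsilon$ is $O(\varepsilon)$.

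Let $\alpha_{ij},\alpha_{ji},\beta_{ij},s^{ij}$ be the limits of $H_{ji},H_{ij},\delta E_{ij},s/\varepsilon$. Take the limit of (15) in columns $i$ and $j$, for every pair. This shows that each $L^0_{t,i}$ is diagonal, with
$$L^0_{t,i}[j,j]=\psi_{ij}(t),\qquad\psi_{ij}=\psi_{ji}:=\alpha_{ij}\ell_i+\alpha_{ji}\ell_j+\beta_{ij}g_{ij}.$$

Next divide (15) by $\varepsilon$ and take the limit in a column $k\notin\{i,j\}$. A row $p\notin\{i,j\}$ gives $\rho_{pk}(s^{ij})\equiv_{pk}0$. By (10), row $i$ gives
$$Y_{jk}(\alpha_{ij}\ell_i+\alpha_{ji}\ell_k-\psi_{ik})+\beta_{ij}g_{ij}h_{kj}+\rho_{ik}(s^{ij})\equiv_{ik}0.$$
The expression multiplying $Y_{jk}$ lies in the span of $g_{ii},g_{kk},g_{ik}$, and $h_{kj}-Y_{jk}=b_{jk}/2$ does not depend on $t$. We may therefore replace $Y_{jk}$ by $h_{kj}$, which yields (12).

Lemma 4(ii) now gives $\psi_{ij}=\alpha(\ell_i+\ell_j)$ with a single $\alpha$. So $L^0$ is a multiple of the limit of $L^*$. This is impossible, since $L^0$ has unit norm and is orthogonal to that limit. ∎

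### D. Identifiability

For $r=n$, relation (6) will give $S_t'=c_tS_t^{\pm1}$ with unknown scalars $c_t$. The next lemma serves to exclude the inverse and unequal scalars. Write $\{G,H\}_F=GFH-HFG$.

**Lemma 6 (Nondegeneracy of the First Four Steps).** *For generic $(A,D)$ with $n\ge3$, there are distinct $\zeta_1,\dots,\zeta_n$ and a basis $y_1,\dots,y_n$, orthonormal for the form $D_1$, with $D_2y_k=\zeta_kD_1y_k$. All the numbers $y_k^\top D_3y_l$ and $y_k^\top S_4y_k$ are nonzero. Moreover, some $F=\sum_kf_ky_ky_k^\top$ has the following properties.*

*(i) $\sum_kf_k\,y_k^\top S_3y_k=0$ and $\sum_kf_k(1+\zeta_k+\zeta_k\,y_k^\top S_1y_k)=0$.*

*(ii) The three matrices $K^+_{st}=\{S_s,S_t\}_F$, $1\le s<t\le3$, satisfy $K^+_{23}-K^+_{13}+K^+_{12}=0$ and span a space of dimension two.*

*(iii) The three matrices $K^-_{st}=\{S_s^{-1},S_t^{-1}\}_{S_3FS_3}$ are linearly independent.*

*Proof.* The identity in (ii) says that $\{D_1,D_2\}_F=0$, which always holds. The set of pairs with all the stated properties is constructible. The properties also persist under small perturbations wherever the two equations in (i) are independent. One such example therefore suffices.

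Let $Z=\operatorname{diag}(1,\dots,n)$ and $Q=\exp(\varepsilon\Omega)$, where $\Omega$ is real and skew-symmetric with nonzero off-diagonal entries. Take $A=Z^{1/2}Q$ and $D=Q^\top Z^{-1}Q$. Then $D_1=I$, $D_2=Z$, $\zeta_k=k$, and $F=\operatorname{diag}(f)$. Also $S_4\succ0$, and all off-diagonal entries of $D$ and $D_3$ have exact order $\varepsilon$.

At $\varepsilon=0$, the equations in (i) are
$$\sum_k f_k(k^{-1}+1+k)=\sum_k f_k(2+k)=0 .$$
They are independent, so we may choose solutions with $f\to(1,-12,9,0,\dots,0)$.

The $K^+_{st}$ span the same space as $[D,F]$ and $[D,ZF]$. Divided by $-D_{ij}$, the entries $(1,2),(1,3)$ of these two matrices tend to $(13,-8)$ and $(25,-26)$. This proves (ii).

Using $S_1=D$, $S_2=D+I$, and $S_3=D+I+Z$, we obtain
$$K^-_{13}=-S_1^{-1}[D,(I+Z)F]S_1^{-1},\qquad K^-_{23}=-S_2^{-1}[D,ZF]S_2^{-1},$$
$$K^-_{23}-K^-_{13}+K^-_{12}=-(S_1S_2)^{-1}[D,Z(I+Z)F](S_1S_2)^{-1}.$$
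Divide entry $(i,j)$ of each of these three matrices by $D_{ij}\,ij/((1+i)(1+j))$. With one column per matrix and rows $(1,2),(1,3),(2,3)$, the limits are
$$\begin{pmatrix}228&25&148\\-272&-26&-318\\-864&-51&-1080\end{pmatrix}.$$
The determinant is $957720\ne0$, which proves (iii). ∎

**Theorem 2 (Eigenvectors Determine the Dynamics).** *Let $n\ge3$ and $T\ge10n/r$, or let $n\ge12$ and $T\ge4n/r$. There is a proper algebraic set $\mathcal E$ of pairs $(A,D)$, invariant under scaling of $D$, with the following property. Every real pair outside $\mathcal E$ is regular and satisfies (R1), and every regular real pair with the same signature is equivalent to it.*

The second pair is not assumed to be generic, stable, bounded, or close to the first.

*Proof.* *Step 1: complete eigenbases over $\mathbb C$.* First take $r=n$, for which (2) still holds. By Lemma 5, Lemma 2 applies. Let $\mathcal B$ be the closure of the set where Lemma 6 fails or some $S_t$ is singular. Take $\omega\in\mathcal G$ and any $\omega'$ with the same signature. Then $\omega'\in\mathcal G$.

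At a fixed time put $\chi_{ij}=(\mu_i+\mu_j)/(\mu_i-\mu_j)$. Equation (6) says that $\chi'_{ij}=\gamma\chi_{ij}$. Both arrays satisfy the identity
$$\chi_{12}\chi_{23}+\chi_{23}\chi_{31}+\chi_{31}\chi_{12}=-1,$$
so $\gamma=\pm1$. Hence $\mu'_i/\mu'_j=(\mu_i/\mu_j)^\gamma$, and
$$S_t'=c_tS_t^{\gamma},\qquad c_t\ne0,\quad t\in[T]. \tag{16}$$

For a skew-symmetric $\Omega$, consider the variation $\delta A'=D_1'\Omega A'$, $\delta D'=0$. It gives
$$\delta S_1'=\delta S_2'=0,\qquad\delta S_3'=D_1'\Omega D_2'-D_2'\Omega D_1'.$$
Choose a holomorphic curve through $\omega'$ with this tangent. Since $\Phi$ is a submersion, a holomorphic curve through $\omega$ has the same signatures. Relation (16) holds along the two curves, with $\gamma$ constant and $c_t$ holomorphic. Differentiate it and subtract a scaling variation. We obtain a variation at $\omega$ with
$$\delta S_1=\kappa_1S_1,\qquad\delta S_2=0,\qquad\delta S_3=\kappa_3S_3+\Gamma,$$
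where $\Gamma=c_3^{-1}\delta S_3'$ if $\gamma=1$, and $\Gamma=-c_3^{-1}S_3\,\delta S_3'\,S_3$ if $\gamma=-1$.

The pencils $(D_2,D_1)$ and $(D_1,D_0)$ have the same eigenvalues throughout a neighborhood of $\omega$, because $D_2-\zeta D_1=A(D_1-\zeta D_0)A^\top$. Computing $\delta\zeta_k$ from each pencil gives
$$y_k^\top(\Gamma+\kappa_3S_3+\kappa_1\zeta_kS_1)y_k=-\kappa_1(1+\zeta_k).$$
Multiply by $f_k$ and sum. Lemma 6(i) gives $\operatorname{tr}(F\Gamma)=0$.

This holds for every $\Omega$. Therefore $\{D_1',D_2'\}_{F'}=0$, where $F'=F$ if $\gamma=1$ and $F'=S_3FS_3$ if $\gamma=-1$. Substituting (16),
$$c_2c_3K^\pm_{23}-c_1c_3K^\pm_{13}+c_1c_2K^\pm_{12}=0,$$
where the superscript is the sign of $\gamma$. Lemma 6(iii) excludes $\gamma=-1$, and Lemma 6(ii) then gives $c_1=c_2=c_3$.

Rescale $D'$ so that these constants equal one. Change coordinates in both systems so that $D_1=I$ and $D_2=\operatorname{diag}(\zeta)$. We have $D_s'=D_s$ for $s\le2$, so $J=A'A^{-1}$ satisfies $JJ^\top=I$ and $JD_2J^\top=D_2$. Thus $J$ is diagonal with entries $\pm1$. At $t=4$, equation (16) reads
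$$JD_3J=D_3+(c_4-1)S_4.$$
The diagonal entries give $c_4=1$. All entries of $D_3$ are nonzero, so $J=\pm I$.

We have proved that $(A',D')=(\pm A,cD)$ for some $c\ne0$. Let $\mathcal E_0$ be the closure of the projection of $\mathcal Z_n\setminus\mathcal G$, together with the pairs for which some $S_t$ has a repeated eigenvalue. This is a proper algebraic set, invariant under scaling.

*Step 2: general $r$.* Apply Lemmas 2 and 5 to $\mathcal Z_r$, with $\mathcal B$ the preimage of $\mathcal E_0$. Let $\omega,\omega'$ lie in the resulting set $\mathcal G$ and have the same signature. The left side of (6) equals $2\mu'(\mu'-S_t')^{-1}-I$, and $\mu'\ne0$. It follows that $S_t'$ commutes with $S_t$. Both have simple spectra, so they share a complete eigenbasis. Step 1 gives $(A',D')=(\pm A,cD)$.

*Step 3: real systems.* Let $\mathcal E$ be the closure of the projection of $\mathcal Z_r\setminus\mathcal G$, together with $\mathcal E_0$. A regular real pair, labeled by its leading eigenvalues, is a point of $\mathcal Z_r$. If the pair lies outside $\mathcal E$, this point lies in $\mathcal G$, and Step 2 applies with $c$ real. A negative $c$ would exchange the top and bottom eigenvectors, so $c>0$. ∎

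**Remark 1 (Sharpness).** Theorems 1 and 2 show that the least sufficient horizon is $\Theta(n/r)$ for all $n\ge3$ and $r\in[n]$. It equals four when $r=n\ge12$. Some exceptional set is necessary, since diagonal systems always have coordinate vectors as eigenvectors. The condition $n\ge3$ is also necessary. For $n=2$ and a quarter turn $J$, the pair $(JAJ^\top,-JDJ^\top)$ has $S_t'=S_t-\operatorname{tr}(S_t)I$ at all times.

**Remark 2 (Isotropic process noise).** Suppose that $W=\sigma_w^2I$ with fixed positive noise levels, as in [1].

If $n_u\ge n-1$, the map $(A,B,c)\mapsto(A,cD)$ is a submersion at $A=I$, $c=1$, and $\operatorname{rank}B=n-1$. Theorem 2 then applies to almost every $(A,B)$. The experiments of [1] have $n=3$, $n_u=2$, and $\sigma_x=\sigma_u=\sigma_w$. In that class $D$ is proportional to $AA^\top+BB^\top$, and singularity of $BB^\top$ fixes the scale. The signature therefore determines $\pm A$ and $BB^\top$.

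If $n_u<n-1$, these systems form a lower-dimensional family, and we make no claim in the original coordinates. One common random matrix $R$ removes the restriction. Let every system report the eigenvectors of $R(\Sigma_t-\Sigma_0)R^\top$, which is the matrix $S_t$ of the pair $(RAR^{-1},RDR^\top)$. The map from $(A,R)$ to this pair is a submersion at $A=R=I$. Hence, for almost every $R$, the theorem applies to almost every $(A,B)$.

### E. Finite-Sample Cluster Recovery

**Corollary 1 (Exact Recovery).** *Assume (2). Let all systems have parameters in a compact set $\mathcal K$ whose pairs $(A,D)$ avoid $\mathcal E$. There are constants $c_0,C>0$, depending only on $\mathcal K,T,r$, such that on $\mathcal K$*
$$\|\Phi-\Phi'\|\ge c_0\operatorname{dist}\big((A,D),(A',D')\big). \tag{17}$$
*Let $\epsilon\in(0,1)$. If $N\ge C\Delta^{-2}\log(2M/\epsilon)$, Algorithm 1 recovers all clusters with probability at least $1-\epsilon$, for any number and sizes of clusters.*

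*Proof.* Suppose that the ratio of signature distance to $\operatorname{dist}$ tends to zero along two sequences in $\mathcal K$. After passing to subsequences, their limits have equal signatures and are equivalent by Theorem 2. Normalize $\|D\|_F=\|D'\|_F=1$, and change the sign of $A'$ if necessary. The sequences now converge to the same point. By (R1), $\Phi$ is an immersion on $\{\|D\|_F=1\}$ near that point, which bounds the ratio from below. This contradiction proves (17).

On $\mathcal K$, the covariances are bounded and their eigengaps are bounded away from zero. Gaussian covariance concentration [1, Lemma 2] and the Davis–Kahan inequality [16] give
$$\mathbb P\big(\|\widehat\Phi^{(i)}-\Phi^{(i)}\|\ge u\big)\le C'e^{-c'Nu^2}\qquad(u>0), \tag{18}$$
with constants depending only on $\mathcal K,T,r$. Large $u$ is covered because signatures are bounded.

Take $u=c_0\Delta/5$ and a union bound over the systems. With probability at least $1-\epsilon$, all sample distances within clusters are at most $2c_0\Delta/5$, and all those between clusters are at least $3c_0\Delta/5$. Single linkage then returns the true partition. ∎

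**Remark 3 (Optimality in $\Delta$ and $M$).** If $\mathcal K$ has an interior point, no procedure improves the order $\Delta^{-2}\log M$ for small $\Delta$ and large $M$, even with all raw trajectories. Choose two models at distance $\Delta$ whose parameters differ by $O(\Delta)$. Their rollout laws have Kullback–Leibler divergence $O(\Delta^2)$. Fano's inequality, applied to the $M$ configurations in which exactly one system follows the second model, gives the bound.

**Remark 4 (Information leakage).** By (17) and (18), the member of $\mathcal K$ with the nearest signature estimates a system's equivalence class with error $O_{\mathbb P}(N^{-1/2})$. A system that releases its leading eigenvectors over the first $10n/r$ steps therefore discloses its state-transition matrix, up to sign, at the parametric rate.

## V. Conclusion

We determined when covariance eigenvectors identify a generic linear system. The required horizon is of order $n/r$, and it is exactly four for complete eigenbases in dimension at least twelve. With a sufficient horizon, separation of the dynamics implies separation of the eigenvectors, and one exchange recovers the clusters. With the single sampling time of [1], almost every system is indistinguishable from a continuum of others.

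Several questions remain. We do not have a polynomial-time method for reconstructing the dynamics from a signature, or an explicit bound on the constant in (17). The exact horizon for $r<n-1$ and for small $n$ is open, as is the extension to partially observed systems.
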